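# THE GROWTH OF SMALL ERROR COMPONENTS IN THE METHOD OF CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let the method of conjugate gradients be applied, in exact arithmetic, to a positive definite system. Although the norm of the error decreases, its component along an eigenvector may grow by an arbitrarily large factor. We ask how large a small component can become. The answer is an inequality that involves neither the spectrum, the order, nor the number of steps. It implies that if an initial error of norm one has a part of norm at most $\epsilon$ in an invariant subspace, then this part never exceeds $(\ell/2+o(1))/\log(1/\epsilon)$ as $\epsilon\to0$, where $\ell=0.66274\ldots$ is the Laplace limit. The constant is best possible, and it is approached at an isolated largest eigenvalue. For the component belonging to the largest eigenvalue, the bound also holds from any intermediate iterate onward. A bound of the same order holds when each component is taken at the step where it is largest.

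## 1. Introduction

We consider the method of conjugate gradients [6] for the system $Az=b$, where $A$ is a Hermitian positive definite matrix of order $n$. The arithmetic is exact, and the first direction is the residual $r_0=b-Az_0$. Thus $z_k$ is the vector in $z_0+\mathrm{span}(r_0,\ldots,A^{k-1}r_0)$ whose residual $r_k$ is orthogonal to $r_0,\ldots,A^{k-1}r_0$. The error has the form

$$e_k=z-z_k=\pi_k(A)e_0,\qquad \deg\pi_k\le k,\quad \pi_k(0)=1.$$

If $x_1,\ldots,x_n$ are orthonormal eigenvectors with eigenvalues $\lambda_1,\ldots,\lambda_n$, the components of the error are

$$\gamma_{ik}=x_i^He_k=\pi_k(\lambda_i)\gamma_{i0}. \tag{1.1}$$

Stewart [11] showed that the component belonging to an isolated extreme eigenvalue ultimately decreases rapidly. His bound takes effect once the Krylov space contains a good approximation to the eigenvector $x$, and his estimate of that approximation has $|x^Hr_0|$ in its denominator. So the more accurate the starting vector is along $x$, the longer one must wait for the bound. This raises the question of what happens in the meantime. *How much error can the method put into a direction in which there was almost none?*

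Hestenes and Stiefel [6] proved that $\|e_k\|$ decreases, which leaves open the possibility that a fixed fraction of the error moves into such a direction. Work on isolated eigenvalues since [11], such as [3,12], rests on the separation of the spectrum or on the Ritz values. In statistics the numbers $1-\pi_k(\lambda_i)$ are the shrinkage factors of partial least squares. They are known to oscillate, and there are bounds for them that depend on the spectrum [1,2,9].

The strongest spectrum-free conclusion we can draw from earlier work comes from an estimate of Nemirovskii [10] (see also [5] and [7, Proposition 4.6 and Lemma 4.7]). It gives $|\pi_k'(0)|\,e_k^HAe_k\le\|e_0\|^2$. Since the zeros of $\pi_k$ are positive, $\log|\pi_k(\lambda)|\le|\pi_k'(0)|\lambda$ for $\lambda>0$, and so

$$\sum_i|\gamma_{ik}|^2\log_+|\gamma_{ik}/\gamma_{i0}|\le\|e_0\|^2, \tag{1.2}$$

where $\log_+t=\max(0,\log t)$. This limits a component of relative size $\epsilon$ to $O(1/\sqrt{\log(1/\epsilon)})$.

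Our purpose is to give the sharp answer. Let

$$\ell=\max_{u>0}\frac{u}{\cosh u}=0.66274\ldots,$$

the Laplace limit of celestial mechanics. The maximum occurs at the root $u_*=1.19967\ldots$ of $u\tanh u=1$. We shall show that the logarithm in (1.2) may be squared, and that the best constant on the right is then $\ell^2/4$. To illustrate, a component of relative size $10^{-12}$ can never exceed $0.0142\|e_0\|$. Yet there is a matrix of order 11, with condition number below 600, for which ten steps raise such a component above $0.0136\|e_0\|$.

The constant can be explained as follows. Suppose that $A$ has the eigenvalue 1 and that the other eigenvalues lie below $1/\cosh^2u$. While the method works on those others, it can multiply the component at 1 by about $e^{2u}$ in each step. It does so until that component carries about half of the remaining energy $e_k^HAe_k$. With $m=2k+1$, the remaining energy can be as large as about $\|e_0\|^2/(2m^2\cosh^2u)$. Thus the component is amplified by about $e^{mu}$ and reaches the size $\|e_0\|/(2m\cosh u)$. The size times the logarithm of the amplification is $\|e_0\|u/(2\cosh u)$. The work lies in showing that no other spectrum, and no combination of components, does better.

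Section 2 solves an extremal problem for interpolation weights. Section 3 follows the components from step to step. The results are combined in Section 4.

Norms are Euclidean, and terms with $\gamma_{i0}=0$ are omitted from all sums, since by (1.1) such components remain zero. Merging the components of a multiple eigenvalue changes neither $\pi_k$ nor any of the sums that we bound, and it can only enlarge an individual component. In the proofs we may therefore assume that $A$ is real and diagonal, that its eigenvalues are distinct, and that no $\gamma_{i0}$ is zero. The method then terminates at step $n$ exactly.

## 2. Bounding the Interpolation Weights

Given numbers $0<\lambda_1<\cdots<\lambda_{k+1}$, set

$$\eta_j=\prod_{q\ne j}\frac{\lambda_q}{|\lambda_q-\lambda_j|}.$$

By Lagrange's formula, every polynomial $f$ of degree at most $k$ satisfies

$$f(0)=\sum_{j=1}^{k+1}(-1)^{j-1}\eta_jf(\lambda_j). \tag{2.1}$$

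Put $s_j=\sqrt{\lambda_j}$ and $m=2k+1$. If $f$ is odd and of degree at most $m$, then $f(s)/s$ is a polynomial in $s^2$, whence

$$f'(0)=\sum_{j=1}^{k+1}(-1)^{j-1}\frac{\eta_j}{s_j}f(s_j). \tag{2.2}$$

The next theorem says that one weight can be very small only if the others are large.

**Theorem 2.1.** For each $i$,

$$\log\frac1{\eta_i}\le\ell\,s_i\sum_{j\ne i}\frac{\eta_j}{s_j}. \tag{2.3}$$

**Proof.** Deleting the largest node multiplies each remaining $\eta_j$ by $1-\lambda_j/\lambda_{k+1}<1$. If $i\le k$, this increases the left side of (2.3) and decreases the right side. Hence it suffices to treat $i=k+1$. The case $k=0$ is trivial, and by scaling we may take $s_{k+1}=1$. Write

$$\eta=\eta_{k+1},\qquad S=\sum_{j\le k}\eta_j/s_j,\qquad \Phi=\ell S+\log\eta .$$

We must show that $\Phi\ge0$ on the open set $0<s_1<\cdots<s_k<1$.

First, $\Phi$ attains its minimum there. We have $\eta_1\ge1$ and $\eta\ge s_1^{2k}$, so $\Phi\ge\ell/s_1+2k\log s_1$. On a set where $\Phi$ is bounded above, $s_1$ is therefore bounded away from zero and $S$ is bounded. Since

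$$S\ge\eta_j\ge s_1^{2k}/(s_{j+1}^2-s_j^2)\qquad(j\le k),$$

the nodes are also bounded away from one another. Thus the sublevel sets of $\Phi$ are compact.

At a minimizing point, let $f$ be the odd polynomial of degree at most $m$ with

$$f(s_j)=(-1)^{j-1}\quad(j\le k),\qquad f(1)=\frac{(-1)^k}{\ell\eta}.$$

Hold $f$ fixed and differentiate the identity (2.2) with respect to $s_j$ at this point. The result is

$$0=\frac{\partial S}{\partial s_j}+\frac1{\ell\eta}\frac{\partial\eta}{\partial s_j}+(-1)^{j-1}\frac{\eta_j}{s_j}f'(s_j).$$

The first two terms add up to $\ell^{-1}\partial\Phi/\partial s_j=0$. Hence $f'$ vanishes at the $2k$ points $\pm s_j$.

We now use Chebyshev's classical argument. The polynomial $f$ must have degree exactly $m$, and $1-f^2$ is divisible by $f'^2$. The quotient is an even quadratic with leading coefficient $-1/m^2$. By (2.2),

$$f'(0)=S+1/\ell\equiv m\xi ,$$

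so that $m^2(1-f^2)=(\xi^{-2}-s^2)f'^2$. Solving this equation near $s=0$ gives

$$f(s)=\sin(m\arcsin\xi s)=(-1)^kT_m(\xi s),$$

where $T_m$ is the Chebyshev polynomial. In particular $T_m(\xi)=1/(\ell\eta)$.

For every $\xi>0$ we have $T_m(\xi)\le\cosh(\ell m\xi)$. This is clear if $\xi\le1$. If $\xi=\cosh u$, it follows from $T_m(\xi)=\cosh mu$ and $u\le\ell\xi$. Consequently

$$e^{-\Phi}=\frac{e^{-\ell S}}{\eta}\le\ell e^{-\ell S}\cosh(\ell S+1)=\frac\ell2\left(e+e^{-1-2\ell S}\right).$$

Since $S>1$ and $1/2<\ell<2/3$, the last expression is less than $(e+e^{-2})/3<1$. ∎

The proof suggests the nodes

$$s_j=\frac1{\xi}\sin\frac{(2j-1)\pi}{2m}\quad(j\le k),\qquad s_{k+1}=1,\qquad \xi=\cosh u_*. \tag{2.4}$$

For these nodes $f(s)=(-1)^kT_m(\xi s)$ satisfies $f(s_j)=(-1)^{j-1}$ and $f'(s_j)=0$ for $j\le k$. Applying (2.1) to $f'$, regarded as a polynomial in $s^2$, gives $\eta=m/T_m'(\xi)$. Then (2.2) gives $S=m\xi-\eta T_m(\xi)$. That is,

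$$\eta=\frac{\sinh u_*}{\sinh mu_*},\qquad S=m\cosh u_*-\sinh u_*\coth mu_* . \tag{2.5}$$

Thus $\log(1/\eta)$ and $\ell S$ are both equal to $mu_*+O(1)$ as $k\to\infty$.

## 3. The History of a Component

The main inequality needs only Section 2. The three results of this section will extend it to later starting points and to all steps at once.

For $0\le k<n$ set

$$\mu_k=\|r_k\|^{-2},\qquad g_k=\sum_{j\le k}\mu_jr_j,\qquad \varphi_k=e_k^HAe_k,\qquad\delta_k=\varphi_k-\varphi_{k+1},$$

where $\varphi_n=0$ and $r_n=0$. We use the following relations from [6]. The residuals are orthogonal, the $g_k$ are the $A$-conjugate search directions, and

$$e_k-e_{k+1}=\delta_kg_k,\qquad g_k^HAg_k=1/\delta_k. \tag{3.1}$$

Since $r_k^He_0=\varphi_k$, expanding $e_0$ in the residuals gives

$$\|e_0\|^2=\sum_k\mu_k\varphi_k^2. \tag{3.2}$$

When a single eigenpair $(\lambda,x)$ is in question we write $\gamma_k=x^He_k$. Then $x^Hr_k=\lambda\gamma_k$, and (3.1) becomes

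$$\gamma_k-\gamma_{k+1}=\lambda\delta_kF_k,\qquad F_k=\sum_{j\le k}\mu_j\gamma_j,\qquad F_{-1}=0. \tag{3.3}$$

This is the equation of a loaded string with masses $\mu_k$ and lengths $\delta_k$. Our first result is a weighted variant of the classical growth estimate for strings [8].

**Theorem 3.1.** The numbers $\theta_k=\varphi_k^{-1/2}\sum_{j<k}\mu_j\varphi_j^{3/2}$, $0\le k<n$, are increasing and satisfy

$$\sum_k\delta_k\theta_k\le2\|e_0\|^2.$$

For every eigenpair, $|\gamma_k|\le|\gamma_0|\exp\sqrt{\lambda\theta_k}$.

**Proof.** Monotonicity is clear. Comparison with an integral gives $\sum_{k>j}\delta_k\varphi_k^{-1/2}\le2\varphi_j^{1/2}$, and the first inequality follows from (3.2).

Set

$$U_k=\sum_{j<k}\mu_j\varphi_j^{3/2},\qquad V_k=\sum_{j<k}\delta_j\varphi_j^{-3/2}\le2\varphi_k^{-1/2}.$$

It is enough to prove by induction that $|\gamma_k|\le|\gamma_0|\exp\sqrt{\lambda U_kV_k/2}$. The right side increases with $k$, so we may assume that $|\gamma_k|>|\gamma_{k-1}|$. Changing the sign of $x$ if necessary, we may also assume that $\gamma_k<0$.

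By (3.3), $F_{k-1}>0$. Let $j$ be the least index for which $F_j,\ldots,F_{k-1}$ are all positive. Then $F_{j-1}\le0$, so $\gamma_j>0$. Moreover $\gamma_j>\gamma_{j+1}>\cdots>\gamma_k$, and hence $F_q\le\gamma_j(\mu_j+\cdots+\mu_q)$ for $j\le q<k$. Summing (3.3) and using $\varphi_p\ge\varphi_q$ for $p\le q$, we obtain

$$1+\frac{|\gamma_k|}{\gamma_j}\le\lambda\sum_{j\le p\le q<k}\mu_p\delta_q\le\lambda(U_k-U_j)(V_k-V_j)\equiv t^2 .$$

The function $(t^2-1)e^{-t/\sqrt2}$ on $t\ge0$ has its maximum at $t=\sqrt2+\sqrt3$, where it is less than $0.97$. Therefore $|\gamma_k|\le\gamma_je^{t/\sqrt2}$. The induction is completed by the inequality

$$\sqrt{U_jV_j}+\sqrt{(U_k-U_j)(V_k-V_j)}\le\sqrt{U_kV_k}.\qquad∎$$

The next result limits how far the components at large eigenvalues can move in one step.

**Theorem 3.2.** For $\omega>0$ and $0\le k<n$,

$$\sum_{\lambda_i\ge\omega}\left|\gamma_{ik}^2-\gamma_{i,k+1}^2\right|\le\frac{2\delta_k}{\omega}.$$

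**Proof.** Write $g=g_k$, $\delta=\delta_k$, and

$$v=r_k+r_{k+1},\qquad d=r_k-r_{k+1}=\delta Ag,\qquad B=A+\omega I.$$

Then $\gamma_{ik}^2-\gamma_{i,k+1}^2=\delta(x_i^Hg)(x_i^Hv)/\lambda_i$. For $\lambda\ge\omega$,

$$\frac1\lambda\le\frac2\omega\cdot\frac{\sqrt{\omega\lambda}}{\lambda+\omega}.$$

By Cauchy's inequality it therefore suffices to prove that

$$(\omega g^HAB^{-1}g)(v^HB^{-1}v)\le1. \tag{3.4}$$

The conjugacy of the $g_j$ and (3.1) give

$$A=\sum_j(r_j-r_{j+1})(r_j-r_{j+1})^H/\delta_j.$$

Hence $C=B-dd^H/\delta$ is positive definite and leaves $\mathrm{span}(r_0,\ldots,r_k)$ invariant. It follows that $r_{k+1}^HC^{-1}r_k=0$, so that

$$v^HB^{-1}v\le v^HC^{-1}v=d^HC^{-1}d\equiv\tau .$$

Also $d^Hg=1$, whence $Cg=\omega g$. The Sherman–Morrison formula gives $d^HB^{-1}=\delta(\delta+\tau)^{-1}d^HC^{-1}$. Thus

$$\omega g^HAB^{-1}g=\delta^{-1}d^HB^{-1}Cg=\frac1{\delta+\tau},$$

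and (3.4) follows. ∎

Finally, we show that from a turning point onward the history of a component is the entire history of a component in another problem.

**Theorem 3.3.** Suppose that $1\le j<n$, that $\gamma_j\ne0$, and that

$$\gamma_{j-1}/\gamma_j\le1,\qquad\gamma_{j+1}/\gamma_j<1. \tag{3.5}$$

Then there is a positive definite system with initial error of norm at most $\|e_j\|$ for which the error components along one unit eigenvector are $\rho\gamma_j,\rho\gamma_{j+1},\ldots$, where $\rho\ge1$.

**Proof.** Let $\nu=F_j/\gamma_j=\mu_j+F_{j-1}/\gamma_j$. By (3.3) and (3.5),

$$0<\nu\le\mu_j\le\|g_j\|^2.$$

The space $\mathcal V=\mathrm{span}(g_j,\ldots,g_{n-1})$ contains $e_j,e_{j+1},\ldots$ and has the orthogonal basis $g_j,r_{j+1},\ldots,r_{n-1}$. Define a new inner product $\langle\cdot,\cdot\rangle$ on $\mathcal V$ by keeping this basis orthogonal, keeping the lengths of the residuals, and setting $\langle g_j,g_j\rangle=\nu$. Then $\langle e_j,e_j\rangle\le\|e_j\|^2$. Define a positive definite operator $\tilde A$ on $\mathcal V$ by $\langle v,\tilde Aw\rangle=v^HAw$.

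Since $\mu_pr_p=g_p-g_{p-1}$, the matrix of $\tilde A$ in our basis is tridiagonal with nonzero off-diagonal elements. Since $\langle v,\tilde Ae_j\rangle=v^Hr_j$, the vector $\tilde Ae_j$ is a nonzero multiple of $g_j$. The Krylov spaces that it generates are therefore the spaces $\mathrm{span}(g_j,\ldots,g_{k-1})$. Such a space contains $e_j-e_k$ and is $A$-orthogonal to $e_k$. Hence conjugate gradients for $\tilde A$, started with the error $e_j$, produces the errors $e_{j+1},e_{j+2},\ldots$.

Now $x=\lambda\sum_p\mu_p\gamma_pr_p$. Put

$$y=\lambda\Big(\gamma_jg_j+\sum_{p>j}\mu_p\gamma_pr_p\Big)\in\mathcal V .$$

Checking on the basis shows that $\langle y,v\rangle=x^Hv$ for all $v\in\mathcal V$. The difference $x-y$ lies in $\mathrm{span}(g_0,\ldots,g_{j-1})$, which is $A$-orthogonal to $\mathcal V$. Thus $\langle v,\tilde Ay\rangle=v^HAx=\lambda\langle v,y\rangle$, and $y$ is an eigenvector of $\tilde A$. Moreover

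$$0<\langle y,y\rangle=\lambda^2\Big(\nu\gamma_j^2+\sum_{p>j}\mu_p\gamma_p^2\Big)\le\|x\|^2=1.$$

The required eigenvector is $\rho y$, with $\rho=\langle y,y\rangle^{-1/2}$. ∎

## 4. The Main Result

**Theorem 4.1.** Let $A$ be positive definite with orthonormal eigenvectors $x_i$. Let $e_0,e_1,\ldots$ be the errors of the method of conjugate gradients, and set $\gamma_{ik}=x_i^He_k$. Then for every $k$,

$$\sum_i|\gamma_{ik}|^2\log_+^2\left|\frac{\gamma_{ik}}{\gamma_{i0}}\right|\le\frac{\ell^2}{4}\|e_0\|^2. \tag{4.1}$$

The constant cannot be reduced, even if the sum is replaced by the single term belonging to a largest eigenvalue that is more than three times every other eigenvalue.

**Proof.** We may assume that $1\le k<n$. Put $p_i=\pi_k(\lambda_i)$ and $w_i=\gamma_{i0}^2$. The orthogonality of $r_k$ to the Krylov space says that

$$\sum_iw_i\lambda_ip_if(\lambda_i)=0\qquad\text{whenever }\deg f\le k,\ f(0)=0. \tag{4.2}$$

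We hold $\pi_k$ fixed and prove that

$$\sum_iw_ip_i^2\log_+^2|p_i|\le\frac{\ell^2}4\sum_iw_i \tag{4.3}$$

for every nonnegative vector $w$ that satisfies (4.2). Indices with $p_i=0$ may be discarded.

The first step is to reduce the number of eigenvalues to $k+1$. This is Carathéodory's argument; a reduction to $k+1$ eigenvalues is familiar from Greenbaum's treatment of the worst energy norm [4]. The conditions (4.2) amount to $k$ linear equations. If $w$ has more than $k+1$ positive entries, there is a nonzero solution $v$, supported on those entries, with $\sum v_i=0$. Moving from $w$ along $v$ and along $-v$ until an entry vanishes expresses $w$ as a convex combination of two nonnegative solutions with smaller supports. Since (4.3) is linear in $w$, we may assume that $w$ has at most $k+1$ positive entries.

If $w\ne0$, it cannot have fewer than $k+1$. Otherwise we could choose $f$ in (4.2) to vanish at all of the corresponding eigenvalues but one.

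Let $\eta_i$ be the weights of Section 2 for these $k+1$ eigenvalues, and let $\varphi=\sum w_i\lambda_ip_i$. By (4.2),

$$\sum_i w_i\lambda_ip_if(\lambda_i)=\varphi f(0)\qquad(\deg f\le k).$$

Taking $f=\pi_k$ gives $\varphi=\sum w_i\lambda_ip_i^2>0$. Comparison with (2.1) gives $w_i\lambda_i|p_i|=\varphi\eta_i$, a formula that in essence appears in [1,2]. Set

$$\rho_i=\eta_i|p_i|=\frac{w_i\lambda_ip_i^2}{\varphi},\qquad t_i=\frac1{|p_i|\sqrt{\lambda_i}},\qquad L=\sum_i\frac{\eta_i}{\sqrt{\lambda_i}} .$$

Then

$$\sum\rho_i=1,\qquad\sum\rho_it_i=L,\qquad\varphi\sum\rho_it_i^2=\sum w_i. \tag{4.4}$$

Suppose that $|p_i|>1$. Since $\rho_i\le1$, we have $|p_i|\le1/\eta_i$. The function $\log t+\ell/(2t)$ is increasing for $t\ge1$, so Theorem 2.1 yields

$$\log|p_i|+\frac{\ell}{2|p_i|}\le\log\frac1{\eta_i}+\frac{\ell\eta_i}{2}\le\ell\left(\sqrt{\lambda_i}\,L-\eta_i\right)+\frac{\ell\eta_i}2\le\ell\sqrt{\lambda_i}\,L .$$

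Hence for every $i$,

$$\frac{\log_+^2|p_i|}{\lambda_i}\le\ell^2\left(L-\frac{t_i}2\right)^2 .$$

Multiply by $\varphi\rho_i$, sum, and use (4.4). The result is

$$\sum_iw_ip_i^2\log_+^2|p_i|\le\ell^2\varphi\Big(L^2-L^2+\frac14\sum\rho_it_i^2\Big)=\frac{\ell^2}4\sum w_i,$$

which is (4.3).

To see that the constant is best possible, take $A=\mathrm{diag}(s_1^2,\ldots,s_k^2,1)$ with the nodes (2.4). All eigenvalues but the last are less than $1/\cosh^2u_*<1/3$. With $\eta$ and $S$ as in (2.5), choose

$$\gamma_{j0}^2=\frac{\eta_j}{Ss_j}\quad(j\le k),\qquad\gamma_{k+1,0}=\frac\eta S .$$

Let $p$ be the polynomial of degree at most $k$ with

$$p(s_j^2)=\frac{(-1)^{j-1}}{2Ss_j}\quad(j\le k),\qquad p(1)=\frac{(-1)^k}{2\eta}.$$

By (2.1), $p(0)=1$. For every $j\le k+1$ we have $\gamma_{j0}^2\lambda_jp(\lambda_j)=(-1)^{j-1}\eta_j/(2S^2)$, so (2.1) also gives (4.2). Therefore $p=\pi_k$, and

$$\|e_0\|^2=1+\frac{\eta^2}{S^2},\qquad\gamma_{k+1,0}=\frac\eta S,\qquad|\gamma_{k+1,k}|=\frac1{2S}. \tag{4.5}$$

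The last term of the sum in (4.1) is $\log_+^2(1/2\eta)/(4S^2)$. By (2.5) it tends to $\ell^2/4$ as $k\to\infty$, while $\|e_0\|\to1$. ∎

We can now answer the question of the introduction. Let $\Omega(\epsilon)$ be the supremum of $\|Ee_k\|$ over all positive definite $A$ of all orders, all orthogonal projectors $E$ that commute with $A$, all steps $k$, and all initial errors with $\|e_0\|=1$ and $\|Ee_0\|\le\epsilon$.

**Corollary 4.2.** For any such $A$ and $E$, and any $e_0$ with $Ee_0\neq0$,

$$\|Ee_k\|\log_+\frac{\|Ee_k\|}{\|Ee_0\|}\le\frac\ell2\|e_0\|. \tag{4.6}$$

As $\epsilon\to0$,

$$\Omega(\epsilon)=\frac{\ell/2}{\log(1/\epsilon)-\log\log(1/\epsilon)+O(1)}. \tag{4.7}$$

**Proof.** Choose the eigenvectors so that some of them span the range of $E$. The function $t\log_+^2t$ is convex for $t\ge0$. Apply Jensen's inequality to the values $\pi_k(\lambda_i)^2$ for these eigenvectors, with weights $|\gamma_{i0}|^2/\|Ee_0\|^2$. Then (4.6) follows from (4.1).

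For (4.7), take the example (4.5) with the least $k$ for which $\eta/S\le\epsilon$, and normalize $e_0$. By (2.5), $mu_*+\log m=\log(1/\epsilon)+O(1)$. Hence

$$\frac{\ell}{2\Omega}\le\ell S\|e_0\|=mu_*+O(1)=\log(1/\epsilon)-\log\log(1/\epsilon)+O(1).$$

In particular $\log\Omega\ge-\log\log(1/\epsilon)-O(1)$. By (4.6), $\ell/(2\Omega)\ge\log(1/\epsilon)+\log\Omega$, and the opposite inequality follows. ∎

The extremal example is of just the kind considered in [11]. Its largest eigenvalue is well isolated, and its condition number is only $O(\log^2(1/\epsilon))$. The component reaches the size (4.7) after about $0.417\log(1/\epsilon)$ steps. For $k=10$ the condition number is about 587, and the component rises from $9.5\times10^{-13}$ to $0.0137$, whereas (4.6) gives $\Omega(10^{-12})<0.0142$. These are the figures quoted in Section 1.

A component may also be small because the method itself has reduced it. For the largest eigenvalue the same bound then applies.

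**Theorem 4.3.** Let $x$ be a unit eigenvector belonging to the largest eigenvalue of $A$. If $j<k$ and $x^He_j\ne0$, then

$$|x^He_k|\log_+\frac{|x^He_k|}{|x^He_j|}\le\frac\ell2\|e_j\|. \tag{4.8}$$

The same is true for any other eigenvalue at an index $j\ge1$ that satisfies (3.5).

**Proof.** The case $j=0$ is contained in Theorem 4.1. Under (3.5), apply that theorem to the system furnished by Theorem 3.3. For $q<n$ the $q$ zeros of $\pi_q$ are Ritz values, which are positive and less than the largest eigenvalue. The corresponding component therefore alternates in sign until it vanishes at step $n$, and (3.5) holds for all $1\le j<n$. ∎

Some condition like (3.5) is needed at an interior eigenvalue. If $n\ge3$ and $\lambda$ equals the Rayleigh quotient of $r_0$, then $\gamma_1=0$, while (3.3) shows that $\gamma_2\ne0$. Small perturbations of this example violate (4.8).

Theorem 4.1 concerns one step at a time, and different components may reach their peaks at different steps. The squared logarithm persists when the peaks are added together.

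**Theorem 4.4.** Let $\hat\gamma_i=\max_k|\gamma_{ik}|$. For every $M>1$,

$$\sum_{\hat\gamma_i\ge M|\gamma_{i0}|}\hat\gamma_i^2\le\frac{4\|e_0\|^2}{\log^2M}. \tag{4.9}$$

**Proof.** Let $i$ be an index in the sum, and let its maximum occur at step $k_i$, so that $1\le k_i<n$. By Theorem 3.1,

$$\lambda_i\ge\omega_k\equiv\frac{\log^2M}{\theta_k}\qquad(k_i\le k<n).$$

Since $\gamma_{in}=0$, we also have $\hat\gamma_i^2\le\sum_{k\ge k_i}|\gamma_{ik}^2-\gamma_{i,k+1}^2|$. By Theorems 3.2 and 3.1, the left side of (4.9) is at most

$$\sum_{k=1}^{n-1}\ \sum_{\lambda_i\ge\omega_k}\left|\gamma_{ik}^2-\gamma_{i,k+1}^2\right|\le\frac2{\log^2M}\sum_k\delta_k\theta_k\le\frac{4\|e_0\|^2}{\log^2M}.\qquad∎$$

Suppose that $\|e_0\|=1$ and that $\sum_{i\in J}|\gamma_{i0}|^2\le\epsilon^2$ for some set of indices $J$. Taking $M=1/(\epsilon\log^2(1/\epsilon))$ in (4.9) gives

$$\Big(\sum_{i\in J}\hat\gamma_i^2\Big)^{1/2}\le\frac{2+o(1)}{\log(1/\epsilon)}\qquad(\epsilon\to0).$$

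By (4.7) this order is correct. We have not determined the best constant in (4.9), which lies between $\ell^2/4$ and 4.

These results belong to the Euclidean norm, and they have no analogue in the energy norm that the method minimizes. Let $A=\mathrm{diag}(\epsilon,1)$ and $e_0=(\epsilon^{-1/2},\epsilon)^T$. The energy norm of $e_0$ is $\sqrt{1+\epsilon^2}$, to which the second component contributes only $\epsilon$. After a single step that component has magnitude $(1-\epsilon)/2$.
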